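# Cumulative Logit Can Cycle Forever: Slight Heterogeneity Combined with Slight Cost Asymmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cumulative logit (CumLog) model of Li, Wang and Nie explains how boundedly rational travelers can reach Wardrop equilibrium (WE). Its global stability theorem tolerates considerable asymmetry in link costs, but it requires all travelers to weigh their daily experiences by a common schedule. We show that an almost common schedule is not enough, even if costs are almost separable. Let one origin–destination pair multiply the common weights by a positive, periodic, continuously differentiable function $g$ of the total weight spent so far. For every nonconstant $g$, however close to 1, and every $\kappa\in(0,1]$, we construct a network whose costs are affine and separable except for one cross effect of relative size $\kappa$. On this network, CumLog with vanishing, non-summable weights and a large enough exploitation parameter rotates among routes forever. Its relative gap stays away from zero, for a nonempty open set of initial valuations. If $\kappa=0$ or $g$ is constant, the process approaches WE. Within this family, these are therefore the only cases in which global stability holds on every network. Our network and the size of its gap depend on $\kappa$ and $g$.

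*Keywords:* Wardrop equilibrium, cumulative logit, user heterogeneity, asymmetric costs, global stability

## 1 Introduction

A behavioral explanation of equilibrium is persuasive to the extent that it survives differences among people. Li, Wang and Nie (2023) offered such an explanation for Wardrop equilibrium (WE). In their cumulative logit (CumLog) model, travelers add each day's route costs, weighted by a *proactivity measure* $\eta^t$, to their route valuations. They then make a logit choice with *exploitation parameter* $r$. The authors prove global convergence for identical travelers (their Theorem 5.4) and observe it numerically when $r$ varies among travelers (their Section 6.3). We ask whether travelers may also differ in proactivity.

### 1.1 Two sources of stability

**Symmetric costs.** CumLog shifts flow from dearer routes to cheaper ones. If the cost Jacobian is symmetric, small shifts of this kind reduce the potential of Beckmann et al. (1956), whoever makes them.

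**Common proactivity.** If everyone uses the same weights, the Kullback–Leibler (KL) divergence from a WE is a Lyapunov function. This argument needs no potential, and it lets Li, Wang and Nie cover asymmetric costs.

Real costs are not exactly symmetric, and real travelers do not learn exactly in step. One would hope that being close to both ideals is enough for convergence.

### 1.2 Our contribution

We show that no degree of closeness is enough on all networks. Our counterexample departs from the classical setting in two ways, each as slight as desired:

- the cost of one link depends weakly on the flow of one other link;
- the weights of one origin–destination (OD) pair fluctuate periodically around everyone else's.

Either departure alone is harmless. Together they can keep CumLog away from WE forever, even though every traveler's weights satisfy the convergence condition of the original theorem. The failure occurs on an open set of initial valuations. When all weights are small, it can also be produced from the zero-information start $s^0=0$.

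**Organization.** Section 2 reviews related studies. Sections 3 and 4 describe the game and the model. Section 5 states the results and outlines their proofs, and Section 6 concludes. Complete proofs are in the Appendix.

**Notation.** We write $e_j$ for a coordinate vector, $\mathbf 1$ for the all-ones vector, and $f_j=e_j-e_{j-1}$. Indices of vectors in $\mathbb R^n$ are read modulo $n$.

## 2 Related Studies

### 2.1 Heterogeneous learning rates

CumLog is a form of dual averaging, which Mertikopoulos and Zhou (2019) analyzed in games with a common step size. Li et al. (2024) identified the equilibrium that CumLog selects. For routing games with a potential, convergence under population-specific rates was studied by Krichene et al. (2015a, 2015b) and Chen and Lu (2016). Duvocelle et al. (2018) ask whether players in monotone games need the same step sizes. They note that their results persist if the ratios of the step sizes have positive limits.

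### 2.2 Failure of convergence

Exponential weights can be chaotic in congestion games when the steps are large (Palaiopanos et al., 2017; Chotibut et al., 2019). Their continuous-time version is recurrent in zero-sum games with an interior equilibrium, where interactions are entirely antisymmetric (Mertikopoulos et al., 2018).

The closest work we know is Ghosh (2026), on best-response dynamics. He shows that slightly unequal speeds can destroy convergence in socially concave games. He also constructs cycles in atomic routing games with cubic delays and speed ratios of at least 4000. His dynamics can cycle in strongly monotone games even at equal speeds, so these examples do not bear on the KL argument behind CumLog.

### 2.3 Summary

We know of no earlier counterexample for cumulative learning that combines vanishing steps, nearly equal schedules and nearly separable costs. Our proof borrows several ideas. Linear return maps for cycles of fictitious play come from Shapley (1964) and Krishna and Sjöström (1998). The passage to a differential inclusion is in the spirit of Benaïm et al. (2005). Fitting a game to a prescribed orbit is also used by Ghosh (2026). The mechanism that sustains our cycle is the gain from rebalancing a portfolio, known as volatility pumping (Fernholz and Shay, 1982; Luenberger, 1998).

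## 3 Problem Setting

Each OD pair $w$ has a demand $d_w>0$ and a probability vector $p_w$ over its routes. The profile $p$ determines link flows $x$, link costs $u(x)$ and additive route costs $c(p)$. The gap and the relative gap are
$$\Gamma(p)=\sum_w d_w\Big(\langle c_w(p),p_w\rangle-\min_k c_{w,k}(p)\Big),\qquad \delta(p)=\frac{\Gamma(p)}{\langle u(x),x\rangle}.$$
The WE set is $\mathbb P^*=\{p:\Gamma(p)=0\}$. Li, Wang and Nie impose the following conditions.

**Assumption 3.1.** The function $u$ is twice continuously differentiable. The symmetric parts of $\nabla u$ and $(\nabla u)^2$ are positive semidefinite at every feasible flow.

Our examples belong to a much smaller class.

**Definition 3.2.** A *$\kappa$-network* is a routing game on an acyclic network in which all paths are available. For two links $e,e'$ and some $a>0$,
$$u_e(x)=a(x_e+\kappa x_{e'}),\qquad u_{e'}(x)=ax_{e'}.$$
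Every other link cost is an affine function of the link's own flow, with nonnegative coefficients.

For $0\le\kappa\le1$, a $\kappa$-network satisfies Assumption 3.1. Indeed, both $\left(\begin{smallmatrix}1&\kappa\\0&1\end{smallmatrix}\right)$ and its square have positive semidefinite symmetric parts.

## 4 CumLog with Heterogeneous Proactivity

We give each OD pair its own positive weights:
$$s_w^t=s_w^{t-1}+\eta_w^t\,c_w(p^{t-1}),\qquad p^t_{w,k}\propto\exp(-rs^t_{w,k}).\tag{1}$$
As in the original theorem, a schedule satisfies *Condition (i)* if it tends to zero and has an infinite sum.

### 4.1 Behavioral interpretation

Fix a base schedule $\eta^t>0$, with *clock* $\tau^t=\eta^1+\dots+\eta^t$ and $\tau^0=0$. A *modulation* is a positive, periodic, continuously differentiable function $g$. In the *modulated model*, one designated OD pair uses the weights $\eta^t g(\tau^{t-1})$, and all other pairs use $\eta^t$.

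The designated travelers thus pay somewhat more attention than the others in some periods, and somewhat less in others. For example, take $\eta^t=1/t$ and $g(\tau)=1+\varepsilon\sin\tau$ with $0<\varepsilon<1/2$. Both schedules are decreasing, both satisfy Condition (i), and their ratio stays within $\varepsilon$ of 1.

### 4.2 Illustrative example

The *margin* of a route is the amount by which its valuation exceeds the lowest one. Suppose that two groups each have an unused route with a large margin. Group 1 always uses weight 1, while Group 2 alternates between 1.1 and 0.9. Let the excess costs of the unused routes over the current ones be $(-50,48)$ on the first day and $(51,-53)$ on the second.

On both days, the unused routes are cheaper on average across the groups. Yet both margins grow over the two days, by $1$ and $5.1$. With equal weights, the sum of the margins would have fallen by $4$.

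This effect needs an initial margin to absorb the swings. In our construction, the weak asymmetry provides a small initial margin. The modulation then compounds it until it lasts for a full cycle.

## 5 Limits of Global Stability

**Main result.**

**Theorem 5.1.** *Let $0<\kappa\le1$ and let $g$ be a nonconstant modulation. There exist a $\kappa$-network with a designated OD pair, constants $r_0,\eta_0,\delta_0>0$, and a nonempty open set $\mathbb O$ of valuations with the following properties. The designated pair has at least six routes, and its share of total demand can be made as small as desired. In the modulated model with $r\ge r_0$ and $\sum_t\eta^t=\infty$:*

*(a) If $\eta^t\le\eta_0$ for all $t$ and $s^0\in\mathbb O$, then $\delta(p^t)\ge\delta_0$ on every day. Each route of the designated pair has probability above $0.99$ on infinitely many days.*

*(b) If $\eta^t\to0$, the same conclusions hold from some day onward, for all $s^0$ in a nonempty open set that depends on $r$ and the schedule.*

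*(c) If $\eta^t\le\eta_0$ for all $t$, the network can be enlarged to a $\kappa$-network on which the same conclusions hold for $s^0=0$ and $t\ge1$, with another $\delta_0>0$. The enlargement depends on the schedule only through $\eta^1$.*

The next proposition shows that both ingredients are needed. It adapts the two classical arguments of Section 1.1, and we claim no novelty for it.

**Proposition 5.2.** *Let Assumption 3.1 hold, and let every schedule in (1) satisfy Condition (i). Then $\operatorname{dist}(p^t,\mathbb P^*)\to0$ for all $r>0$ and all finite $s^0$, provided that either (a) $\nabla u$ is symmetric, or (b) every ratio $\eta^t_w/\eta^t_{w'}$ has a finite positive limit.*

**Corollary 5.3.** *Fix $\kappa\in[0,1]$, a modulation $g$, a base schedule satisfying Condition (i), and $r>0$. The modulated model approaches $\mathbb P^*$ on every $\kappa$-network, for every designated pair and every finite $s^0$, if and only if $\kappa=0$ or $g$ is constant.*

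*Proof.* Sufficiency is Proposition 5.2. Necessity follows from Theorem 5.1(b), because multiplying all costs and valuations by $r_0/r$ has the same effect as replacing $r$ by $r_0$. ∎

### 5.1 Interpretation of the result

For $g=1+\varepsilon\sin\tau$, the parameters $(\kappa,\varepsilon)$ that guarantee global stability on all $\kappa$-networks are exactly those on the two coordinate axes. Smaller weights do not remove the cycle, since Theorem 5.1(a) covers every sufficiently small non-summable base schedule.

The theorem is a worst-case statement. The network depends on $\kappa$ and $g$, and we do not estimate its size or $\delta_0$. It does not say that a fixed network is destabilized by every small modulation.

### 5.2 Sketch of the proof

We first study the *noiseless process*, obtained formally as $r\to\infty$ and $\eta^t\to0$. A solution is a Lipschitz function $s(\tau)$ and a measurable profile $p(\tau)$ such that, almost everywhere,
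$$\dot s_w=g_w(\tau)\,c_w(p),\qquad \operatorname{supp}p_w\subseteq\arg\min_k s_{w,k}.$$
Here $g_w=g$ for the designated pair and $g_w=1$ otherwise. A route in the argmin is called *best-valued*. Valuations are taken modulo a constant for each OD pair.

**Step 1.** We construct a periodic solution of a *reduced game*. The game has two pairs, each with unit demand and $n$ routes, and Pair 2 is designated. With $p_\pm=(p_1\pm p_2)/2$, its costs are
$$c_1=C_1p_++(B^{\mathsf T}+NI)p_-,\qquad c_2=C_2p_++(B^{\mathsf T}-NI)p_-,\tag{2}$$
where $C_1=A+B$ and $C_2=A-B$. The large number $N$ will make the pairs change routes together.

Let $n\ge6$ be even, $\beta=2\pi/n$, $\lambda=\kappa/\sqrt{16-\kappa^2}$ and $\mu>0$. We start from
$$A_{kj}=\cos\beta(j-k)+\lambda\sin\beta(j-k)+\mu\,1_{\{j=k\}}.\tag{3}$$

By Sard's theorem, $g$ has a regular value $g_*\ne g(0)$ strictly between its mean and its maximum. Take one component of $\{g>g_*\}$. List its endpoints and their translates by the period of $g$ as $\dots<\sigma_0<0<\sigma_1<\cdots$. Then $g(\sigma_j)=g_*$ and $g'(\sigma_j)\neq0$. Put
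$$a_j=\sigma_{j+1}-\sigma_j,\qquad b_j=\int_{\sigma_j}^{\sigma_{j+1}}g,\qquad T=\sigma_n-\sigma_0.$$
Both sequences have period two, and $b_j/a_j$ alternates above and below the mean of $g$. The number $T$ is a period of $g$. Later we will perturb $A$ and shift the times $\sigma_j$ with $j\equiv0 \pmod n$ by a common small amount.

Write $h_{kj}=A_{kj}-A_{jj}$. Call $(A,B,\sigma)$ *admissible* if $B$ has zero diagonal and, for every $k$, the sums
$$m^1_{k,\ell}=\sum_{j=k+1}^{k+\ell}a_j(h_{kj}+B_{kj}),\qquad m^2_{k,\ell}=\sum_{j=k+1}^{k+\ell}b_j(h_{kj}-B_{kj})\tag{4}$$
are positive for $1\le\ell\le n-2$ and zero for $\ell=n-1$.

Admissible data give a $T$-periodic *nominal solution* $\bar s$ in which both pairs use route $j$ during $(\sigma_j,\sigma_{j+1})$. Indeed, let the margin of route $k$ be zero on $[\sigma_k,\sigma_{k+1}]$. It then equals (4) at time $\sigma_{k+\ell+1}$ and is monotone between switching times. It therefore stays positive until it returns to zero at $\sigma_{k+n}$. The last and first terms of (4) also give
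$$f_j^{\mathsf T}C_ie_{j-1}<0,\qquad f_j^{\mathsf T}C_ie_j<0\qquad(i=1,2).\tag{5}$$

**Lemma 5.4.** *For all large even $n$, and then all small $\mu>0$, some $B$ makes the data above admissible.*

**Step 2.** We make the cycle attracting. Let $y=(y_1,y_2)=s-\bar s$ be the deviation from the nominal solution. For switch $j$, put
$$y_\pm=\tfrac12\big(y_1\pm y_2/g(\sigma_j)\big),\qquad \nu_j=-f_j^{\mathsf T}Ae_{j-1}>0,\qquad \xi=f_j^{\mathsf T}y_+/\nu_j.$$
Define a linear map $L_j$ on $(\mathbb R^n/\mathbb R\mathbf 1)^2$ by
$$y_+\mapsto y_+-\xi Af_j,\qquad y_-\mapsto y_--\xi Bf_j-\tfrac12f_jf_j^{\mathsf T}(y_-+\xi Be_{j-1}).\tag{6}$$
Let $M=L_n\cdots L_1$. This map does not depend on $N$.

**Lemma 5.5.** *For admissible data there is a constant $K$ such that the following holds for all large $N$ and then all small $\rho>0$. Every noiseless solution of the reduced game with $\|y(0)\|\le\rho$ satisfies*
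$$\|y(T)-My(0)\|\le K(\rho/N+\rho^2).$$
*On $[0,T]$, outside the windows $|\tau-\sigma_j|\le K\rho$, the nominal route is the only best-valued route of each pair. Inside window $j$, only routes $j-1$ and $j$ can be best-valued.*

**Lemma 5.6.** *There are admissible data for which $M$ has spectral radius less than one and $A=\mu I+Y^{\mathsf T}GY$. Here $\mu>0$, $Y$ is a rational $2\times n$ matrix, and $G=\left(\begin{smallmatrix}1&\kappa/2\\0&1\end{smallmatrix}\right)$.*

**Step 3.** We realize the reduced game with a single cross effect.

**Lemma 5.7.** *For the data of Lemma 5.6 and all large $N$, there is a $\kappa$-network with two through pairs, each with unit demand and $n$ routes, and several local pairs with demands as large as desired. Each local route is either short or a detour. Each detour always costs at least 1 more than an associated short route of the same pair. Moreover:*

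*(i) If no detour is used and the short routes of each local pair have equal costs, then the through costs equal (2) up to a common additive term.*

*(ii) Every WE satisfies the hypothesis of (i).*

*(iii) In the noiseless process without detours, the spread (maximum minus minimum) of each local pair's valuations falls at a rate bounded away from zero until it vanishes. It then stays zero.*

**Step 4.** We return to logit choices and discrete days. A *round* starts on a day whose clock lies in $[mT,mT+\epsilon]$, for an integer $m\geq 0$. It ends on the first day whose clock is at least $(m+1)T$.

**Lemma 5.8.** *For large $N$, the network of Lemma 5.7 has a set $\mathcal Q$ of valuations with nonempty interior, and constants $\epsilon,\Gamma_0>0$, with the following property. Let $r\ge1/\epsilon$, $\eta^t\le\epsilon$ and $\sum_t\eta^t=\infty$. Allow each day's route costs to be altered by at most $\epsilon$ each. Then every round that starts in $\mathcal Q$ ends in $\mathcal Q$. Throughout the round, the gap computed with the altered costs is at least $\Gamma_0$. Each through route has probability above $0.99$ on some day of the round.*

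Iterating Lemma 5.8 proves Theorem 5.1.

**Remark 5.9 (Robustness).** By Lemma 5.8, part (a) survives uniformly small changes in the cost functions. For instance, all link costs can be made strictly increasing in their own flows. The lemma uses only one property of logit: a route with margin bounded away from zero has probability tending uniformly to zero as $r\to\infty$. Part (a) therefore holds for any additive random utility model with errors scaled by $1/r$, including probit.

## 6 Conclusions

With vanishing, non-summable weights and costs satisfying Assumption 3.1, CumLog reaches WE if costs are symmetric or if the travelers' schedules are asymptotically proportional. We have shown that approximate versions of these two conditions do not suffice, even together. An extension to schedules that remain slightly out of step must therefore restrict the network further or settle for approximate equilibrium. How small a counterexample can be, and how large its gap can be for given $\kappa$ and $g$, remain open.

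## Appendix A Proofs of Main Results

### A.1 Proof of Lemma 5.4

Fix $k$, and index all quantities by $\ell=j-k\in\{1,\dots,n-1\}$. Then
$$h_\ell=\cos\beta\ell+\lambda\sin\beta\ell-1-\mu.$$
Take $\beta<2\arctan\lambda$. For small $\mu>0$, we have $h_\ell>0$ when $\beta\ell<2\arctan\lambda$, and $h_\ell<0$ otherwise. So the sequence is first positive and then negative.

Put $R_\ell=a_\ell/b_\ell$. It suffices to find pairs $m_\ell=(m^1_\ell,m^2_\ell)$, positive for $1\le\ell\le n-2$ and zero for $\ell=0,n-1$, such that
$$(m^1_\ell-m^1_{\ell-1})+R_\ell(m^2_\ell-m^2_{\ell-1})=2a_\ell h_\ell.\tag{7}$$
Then $B_{k,k+\ell}=(m^1_\ell-m^1_{\ell-1})/a_\ell-h_\ell$ gives both sums in (4).

Set $m_\ell=W_\ell\,(1-\theta_\ell,\ \theta_\ell/R_\ell)$ with $\theta_\ell\in[0,1]$. One may view $W_\ell$ as wealth and $\theta_\ell$ as the fraction held in an asset with price $R_\ell$. Equation (7) becomes $W_1=2a_1h_1$ and
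$$W_{\ell+1}=\gamma_\ell W_\ell+2a_{\ell+1}h_{\ell+1},\qquad \gamma_\ell=1-\theta_\ell+\theta_\ell R_{\ell+1}/R_\ell>0.\tag{8}$$
Thus $W_{n-1}$ has the sign of
$$H(\theta)=\sum_{\ell=1}^{n-1}\pi_\ell a_\ell h_\ell,\qquad \pi_\ell=(\gamma_1\cdots\gamma_{\ell-1})^{-1}.$$

We show that $H$ takes both signs when $\mu=0$.

- Let $\theta=0$, so that $\pi_\ell=1$. Since $a_\ell$ has period two, $\sum_{\ell=0}^{n-1}a_\ell e^{\mathrm i\beta\ell}=0$. Hence $H=-T<0$.
- Let $\theta_\ell=1$ when $R_{\ell+1}>R_\ell$, and $\theta_\ell=0$ otherwise. Then $\pi_\ell$ decays geometrically and depends only on $\ell$ and the parity of $k$. Since $h_\ell\ge\lambda\beta\ell-(\beta\ell)^2$,
$$H\ge\lambda\beta a_1-\beta^2\sum_{\ell=1}^{\infty}\pi_\ell a_\ell\ell^2>0$$
for large $n$.

Both strict inequalities persist for small $\mu>0$ and for nearby $\theta$ in the open cube. Hence $W_{n-1}=0$ for some $\theta$ in the open cube.

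Reading (8) forward shows that $W_\ell>0$ as long as $h_\ell>0$. Reading it backward from $W_{n-1}=0$ shows that $W_\ell>0$ for the remaining $\ell\le n-2$. Since $0<\theta_\ell<1$, both components of $m_\ell$ are positive. ∎

### A.2 Proof of Lemma 5.5

There are $n$ switches in $[0,T]$. It suffices to treat one, with an incoming deviation $y$ of norm at most $\rho$, and then compose the estimates and enlarge $K$. Write $f=f_j$, $g_j=g(\sigma_j)$ and $\Delta_i=f^{\mathsf T}s_i$. Constants in $O(\cdot)$ do not depend on $N$ or $\rho$.

*The window.* While both pairs use route $j-1$, the deviation is constant and the margin of route $j-2$ increases. The nominal margin of route $j$ is at least a positive constant times $\sigma_j-\tau$. The nominal margins of the remaining unused routes are bounded away from zero.

For large $K$, route $j-1$ therefore remains uniquely best-valued up to the start of $J=[\sigma_j-K\rho,\sigma_j+K\rho]$. We also take $K$ so large that $\nu_jK\rho\ge|f^{\mathsf T}y_+|+\rho$ whenever $\|y\|\le\rho$.

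For fixed $N$ and small $\rho$, only routes $j-1$ and $j$ can be best-valued on $J$. Thus $p_i=e_{j-1}+z_if$, with $z_i=0$ if $\Delta_i>0$ and $z_i=1$ if $\Delta_i<0$. Put $z_\pm=(z_1\pm z_2)/2$ and $b=f^{\mathsf T}Bf$. By (2),
$$f^{\mathsf T}c_1=-\alpha_1+(2N+b)z_-,\qquad f^{\mathsf T}c_2=-\alpha_2-(2N-b)z_-,\tag{9}$$
where $\alpha_i=-f^{\mathsf T}C_i(e_{j-1}+z_+f)$. By (5), each $\alpha_i$ lies between two positive constants.

*The pairs switch together.* For large $N$, (9) yields two facts almost everywhere. Each also holds with the pairs exchanged.

1. If $\Delta_1<0$, then $z_-\ge0$, so $\dot\Delta_2<0$.
2. If $\Delta_1<0<\Delta_2$, then $z_-=1/2$, so $\dot\Delta_1>0$.

The function $\min(-\Delta_1,\Delta_2)$ starts negative and decreases wherever it is positive. It therefore never becomes positive, and the same is true of $\min(\Delta_1,-\Delta_2)$. So if one $\Delta_i$ is negative, the other is nonpositive. By the first fact, both are then negative for the rest of $J$.

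Hence there is $\tau_*\in J$ such that both $\Delta_i$ are nonnegative up to $\tau_*$ and negative afterward. For now, $\tau_*$ may be the right endpoint of $J$.

Before $\tau_*$, the inequality $z_i>0$ requires $\Delta_i=0$, and hence $\dot\Delta_i=0$ almost everywhere. By (9), this forces $z_-=\alpha_1/(2N+b)>0$ if $i=1$, and $z_-=-\alpha_2/(2N-b)<0$ if $i=2$. So at most one $z_i$ is positive, and it is $O(1/N)$. Almost everywhere before $\tau_*$, we thus have $Nz_-=O(1)$ and
$$c_1=C_1e_{j-1}+Nz_-f+O(1/N),\qquad c_2=C_2e_{j-1}-Nz_-f+O(1/N).$$

*Integration.* Let $\xi=\tau_*-\sigma_j$ and $\zeta=\int_JNz_-\,d\tau$. Let $E$ stand for any term of size $O(\rho/N+\rho^2)$. Since $g=g_j+O(\rho)$ on $J$,
$$\begin{aligned}\Delta_1(\tau_*)&=f^{\mathsf T}y_1+\xi f^{\mathsf T}C_1e_{j-1}+2\zeta+E,\\ \Delta_2(\tau_*)/g_j&=f^{\mathsf T}y_2/g_j+\xi f^{\mathsf T}C_2e_{j-1}-2\zeta+E.\end{aligned}$$
Their half-sum is $f^{\mathsf T}y_+-\nu_j\xi+E$, and it is nonnegative. For large $N$ and small $\rho$, this excludes $\xi=K\rho$. So $\tau_*$ is interior to $J$, and both $\Delta_i(\tau_*)$ vanish. Solving the two equations gives
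$$\xi=f^{\mathsf T}y_+/\nu_j+E,\qquad \zeta=-\tfrac12f^{\mathsf T}(y_-+\xi Be_{j-1})+E.$$
The deviation at the end of the window is
$$\big(y_1-\xi C_1f+\zeta f,\ \ y_2-g_j(\xi C_2f+\zeta f)\big)+E=L_jy+E.\qquad∎$$

### A.3 Proof of Lemma 5.6

We use two observations.

First, admissibility persists under small changes of $A$ or $\sigma$, after a correspondingly small change of $B$. For each $k$, the two equalities in (4) are affine in row $k$ of $B$. Their coefficient vectors $(a_j)_{j\ne k}$ and $(-b_j)_{j\ne k}$ are linearly independent, and all other conditions are strict inequalities.

Second, substitution in (6), where $\xi=-1$, gives
$$L_j\big(C_1e_{j-1},\,g(\sigma_j)C_2e_{j-1}\big)=\big(C_1e_j,\,g(\sigma_j)C_2e_j\big).\tag{10}$$

*All directions but one contract.* Start with the data of Lemma 5.4, for which $g(\sigma_j)=g_*$ for all $j$. The coordinates $y_\pm$ are then the same at every switch. In them, $L_j$ is block triangular with diagonal blocks
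$$P_j=I-Af_jf_j^{\mathsf T}/\nu_j\qquad\text{and}\qquad I-\tfrac12f_jf_j^{\mathsf T}.$$
The second blocks are orthogonal projections with no common nonzero fixed vector in $\mathbf 1^\perp$. Their product therefore has norm less than one there.

Let $Z$ be the shift $Ze_j=e_{j+1}$. Since (3) is circulant, $P_n\cdots P_1=U^n$ with $U=Z^{-1}P_1$. All $\nu_j$ equal $\nu=1+\mu-\cos\beta+\lambda\sin\beta$, and $U$ fixes $Ae_0$.

Put $\omega=e^{\mathrm i\beta}$. On the Fourier vector $(\omega^{kl})_l$, the matrix $Z^{-1}$ has eigenvalue $\omega^k$. The matrix $A$ has eigenvalue $\hat a_k=\mu+\frac n2(1\pm\mathrm i\lambda)$ for $k\equiv\pm1$, and $\hat a_k=\mu$ otherwise. By the matrix determinant lemma, the characteristic polynomial of $U$ on $\mathbb R^n/\mathbb R\mathbf 1$ is $\nu^{-1}F_\mu(z)\prod_{k=1}^{n-1}(z-\omega^k)$, where
$$F_\mu(z)=\nu+\sum_{k=1}^{n-1}\frac{\hat a_k|\omega^k-1|^2}{n}\cdot\frac{\omega^k}{z-\omega^k}.$$

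At $\mu=0$ the roots are simple. They are $\omega^2,\dots,\omega^{n-2}$, the number $1$, and
$$\frac{\lambda\sin\beta-(1-\cos\beta)}{\lambda\sin\beta+(1-\cos\beta)}\in(0,1).$$
For $2\le k\le n-2$, the identity $(e^{\mathrm i\phi}-1)^{-1}=-\frac12-\frac{\mathrm i}2\cot\frac\phi2$ gives
$$\operatorname{Re}F_0(\omega^k)=\lambda\sin\beta+\frac{\lambda(1-\cos\beta)}2\Big[\cot\frac{(k-1)\beta}2-\cot\frac{(k+1)\beta}2\Big]>0.$$
For small $\mu>0$, the root near $\omega^k$ is
$$\omega^k\Big(1-\frac{\mu|\omega^k-1|^2}{nF_0(\omega^k)}+O(\mu^2)\Big),$$
which lies in the open unit disk. Fix such a $\mu$. Then $1$ is an algebraically simple eigenvalue of $M$, and all other eigenvalues have modulus less than one.

*Rational data.* Let $G_s$ be the symmetric part of $G$. Then $G_s^{-1/2}GG_s^{-1/2}=\left(\begin{smallmatrix}1&\lambda\\-\lambda&1\end{smallmatrix}\right)$. So (3) equals $\mu I+Y^{\mathsf T}GY$, where column $k$ of $Y$ is $G_s^{-1/2}(\cos\beta k,\sin\beta k)^{\mathsf T}$.

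Replace $Y$ by a nearby rational matrix and adjust $B$. The eigenvalue $1$ persists by (10), and the others stay inside the disk by continuity.

*The last direction.* The eigenvalue $1$ corresponds to delaying the whole cycle. We remove it by moving one switching time.

Let $\varphi\perp\mathbf 1$ be the left eigenvector of $P_n\cdots P_1$ for the eigenvalue $1$, normalized by $\varphi^{\mathsf T}Ae_0=1$. It does not depend on $B$. The functional $y\mapsto\varphi^{\mathsf T}y_+$ is the corresponding left eigenvector of $M$. Put
$$\chi=\varphi^{\mathsf T}(C_2e_0-P_nC_2e_{n-1}).$$

We may assume $\chi\ne0$. Otherwise, choose $k\not\equiv0$ with $\varphi_k\ne0$, which exists because $\varphi\perp\mathbf 1$, and choose $j\in\{2,4\}\setminus\{k\}$. Add a small number to $B_{k0}$ and subtract it from $B_{kj}$. This changes $\chi$, and it preserves admissibility because $(a_j,b_j)=(a_0,b_0)$.

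Now shift the times $\sigma_j$ with $j\equiv0\pmod n$ slightly, and adjust $B$. Then $g(\sigma_n)=g_*(1+\iota)$, where the small number $\iota$ can have either sign because $g'(\sigma_n)\ne0$. Put $v=(C_1e_0,g_*C_2e_0)$ and $v_j=(0,g_*C_2e_j)$. By (10),
$$Mv=v+\iota\,(v_n-L_nv_{n-1}).$$
Apply the left eigenvector of the simple eigenvalue near $1$, which varies continuously with the data. This shows that the eigenvalue equals $1+\iota(\chi/2+o(1))$ as the shift tends to zero. A small shift with $\iota\chi<0$ puts all eigenvalues inside the open unit disk. ∎

### A.4 Proof of Lemma 5.7

*Decomposing the costs.* Let $p=(p_1,p_2)\in\mathbb R^{2n}$ and $Q=\frac12\left(\begin{smallmatrix}I&I\\I&-I\end{smallmatrix}\right)$. The costs (2) are $Cp$, where
$$C=2Q^{\mathsf T}\begin{pmatrix}Y^{\mathsf T}GY&0\\0&0\end{pmatrix}Q+2Q^{\mathsf T}\begin{pmatrix}\mu I&B^{\mathsf T}\\B&NI\end{pmatrix}Q.$$
The second term is symmetric positive definite when $N\mu>\|B\|_2^2$.

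The convex cone generated by the matrices $\Lambda\Lambda^{\mathsf T}$, for integer vectors $\Lambda$, is dense in the positive semidefinite cone. It therefore contains every positive definite matrix. Since $Y$ is rational, we obtain a finite decomposition
$$C=\sum_eS_e\Lambda_e\Lambda_e^{\mathsf T}+\frac\kappa2S_1\Lambda_1\Lambda_2^{\mathsf T},\qquad \Lambda_e\in\mathbb Z^{2n},\quad S_e>0,\quad S_1=S_2.\tag{11}$$
Add integer multiples of $\mathbf 1$ to the $\Lambda_e$ to make all entries positive. Because $\mathbf 1^{\mathsf T}p=2$, this changes the resulting costs only by a constant vector and a multiple of $\mathbf 1$. We call $e$ a *color* and put $n_e=\mathbf 1^{\mathsf T}\Lambda_e$.

*The network.* The two through pairs have $n$ paths each, and these paths are disjoint except at their own pair's endpoints. Path $k$ contains $\Lambda_{e,k}$ links of color $e$, each with cost $2S_en_ex$, where $x$ is its own flow. *Separator* links with constant costs of at least 1 are placed before, between and after the colored links.

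For each color $e$, add a local pair with a new origin, a new destination and demand $D_e$. Zero-cost links join its origin to the tail of each link of color $e$, and the head of each such link to its destination. The pair also has a direct link, with flow $x_e^\circ$ and cost $2S_ex_e^\circ$. The only exception is color 1, whose direct link costs $2S_1(x_1^\circ+\kappa x_2^\circ)$. Choose any demands with
$$D_e\ge2n_e+1\ \text{ for all }e,\qquad D_1\ge2D_2+1.$$

This is a $\kappa$-network, and the through pairs have gained no paths. The short routes of local pair $e$ are its direct link and the $n_e$ paths that use one colored link. Every other path is a detour. It contains a link of color $e$ and a separator, so it costs at least 1 more than the short route through that link.

*Property (i).* Let $U_e$ be the common cost of the short routes of color $e$. The reciprocals of their slopes sum to $1/S_e$, and their congestible links carry a total flow of $D_e+\Lambda_e^{\mathsf T}p$. Hence $U_e=S_e(D_e+\Lambda_e^{\mathsf T}p)$ for $e\ne1$. In particular, $x_2^\circ=(D_2+\Lambda_2^{\mathsf T}p)/2$, and so
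$$U_1=S_1\Big(D_1+\Lambda_1^{\mathsf T}p+\frac\kappa2\big(D_2+\Lambda_2^{\mathsf T}p\big)\Big).$$
The through costs are $\sum_eU_e\Lambda_e$ plus the separator costs. By (11), they differ from (2) by a constant vector and a multiple of $\mathbf 1$. We choose the separator costs so that the constant vector is also a multiple of $\mathbf 1$.

*Properties (ii) and (iii).* Suppose that no detour is used, and that all routes used by local pair $e$ have the same cost $U$. The flow on each of these routes is at most $U$ divided by its slope. Hence $U\ge S_eD_e$.

A colored link that the pair does not use carries at most one unit, so it costs at most $2S_en_e$. An unused direct link costs zero, or at most $2S_1D_2$ if $e=1$. Thus every unused short route costs at most $S_e(D_e-1)\le U-S_e$.

At a WE no detour is used, and no unused route is cheaper than a used one. So all short routes are used, which gives (ii).

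In the noiseless process, routes with tied valuations have equal derivatives almost everywhere. All best-valued routes of pair $e$ therefore have a common cost $U$. While the spread is positive, the routes with the largest valuation are unused. The spread then has derivative at most $-S_e$, which gives (iii). ∎

### A.5 Proof of Lemma 5.8

*A set containing no equilibrium.* Let $\Omega$ be the compact set of network profiles in which, for some $j$, both through pairs use only routes $j-1$ and $j$. Suppose that $\Omega$ contains a WE. By Lemma 5.7, equation (9) applies to it.

If $z_1<1$, then $f_j^{\mathsf T}c_1\ge0$, which forces $z_->0$. Then $z_2<1$, so $f_j^{\mathsf T}c_2\ge0$, which forces $z_-<0$. This is a contradiction, and the case $z_2<1$ is symmetric. So both pairs use route $j$. But route $j+1$ is then cheaper by (5), again a contradiction.

Hence $\Gamma\ge2\Gamma_0$ on a neighborhood $\Omega'$ of $\Omega$, for some $\Gamma_0>0$.

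*A trap for the noiseless process.* Choose a norm with $\|M\|<1$. By Lemma 5.5, for large $N$ there are $\vartheta<1$ and a small $\rho>0$ such that, in the reduced game,
$$\|y(0)\|\le\tilde\rho\le2\rho\quad\Longrightarrow\quad\|y(T)\|\le\vartheta\tilde\rho.$$
Let $\mathcal Q$ consist of the valuations for which:

1. the through valuations are within $\rho$ of $\bar s(0)$;
2. each local pair's short routes have spread at most $\rho'$;
3. each detour is valued at least 1 above its short route.

For $\rho'>0$, this set has nonempty interior.

Consider a noiseless solution without detours that starts under conditions 1 and 2. By Lemma 5.7(iii), all spreads vanish by a time $\tau'=O(\rho')$, and $\|y(\tau')\|\le\rho+O(\rho')$. From then on, the short routes of each local pair have equal costs almost everywhere, so the through pairs follow the reduced game.

For small $\rho'$, the time $\tau'$ precedes the first window. This reduced solution can then be extended back to time $0$ with constant deviation. Therefore $\|y(T)\|\le\vartheta(\rho+O(\rho'))<\rho$, once $\rho'$ is fixed small enough. Conditions 1 and 2 thus hold strictly at time $T$, and the best-valued through routes are as described in Lemma 5.5.

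*Passing to CumLog.* For $\epsilon\le1/2$, condition 3 is preserved every day, so each detour has probability at most $e^{-r}$.

Suppose that the lemma fails along a sequence $\epsilon\to0$, and take a failing round for each $\epsilon$. By periodicity, shift its clock so that it starts in $[0,\epsilon]$. Interpolate valuations linearly in clock time and strategies piecewise constantly, extending both constantly back to time $0$.

After subtracting a constant for each pair, the valuations of non-detour routes are uniformly bounded and uniformly Lipschitz. Along a subsequence they converge uniformly on $[0,T]$, and the strategies converge weak-$*$ in $L^\infty$. Since costs are affine, the limit satisfies $\dot s_w=g_wc_w(p)$.

If a route is not best-valued in the limit at time $\tau$, its logit probability tends to zero uniformly near $\tau$. So the limit is a noiseless solution without detours that starts under conditions 1 and 2. The previous paragraphs now give three conclusions for small $\epsilon$ in the subsequence.

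- The round ends in $\mathcal Q$, because conditions 1 and 2 hold strictly in the limit.
- All its profiles lie in $\Omega'$. Otherwise, times at which they do not would accumulate at some $\tau$. Near $\tau$, all through routes outside one common adjacent pair have probabilities tending to zero, a contradiction. Altering the costs changes the gap by $O(\epsilon)$, so the gap is at least $\Gamma_0$.
- Each through route has probability above $0.99$ on some day, because in the limit it is uniquely best-valued on an interval.

This contradicts the choice of the rounds. ∎

### A.6 Proof of Theorem 5.1

Take $r_0=1/\epsilon$ and $\eta_0\le\epsilon$, and let $\mathbb O$ be the interior of $\mathcal Q$. The designated pair has unit demand, while the local demands are as large as desired.

**Part (a).** Each round ends on a day on which the next can start. Apply Lemma 5.8 repeatedly. The total cost is positive and bounded, so the bound on $\Gamma$ gives a bound on $\delta$.

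**Part (b).** For large $m$, let $t_*$ be the first day with $\tau^{t_*}\ge mT$. Then $\eta^t\le\eta_0$ for all $t\ge t_*$, and a round can start on day $t_*$.

Each daily update of $s$ is the identity plus a bounded continuous map, so it is surjective by Brouwer's theorem. The set of $s^0$ with $s^{t_*}\in\mathbb O$ is therefore nonempty and open. Apply Lemma 5.8 from day $t_*$.

**Part (c).** Choose $\eta_0$ so small that $\eta_0$ times the largest cost of a short route is at most $\rho'$. Give every separator a slope $a>0$, so small that the original travelers' flows change each route cost by at most $\epsilon/2$.

For each separator $\ell$, add a new OD pair with demand $2H_\ell/a$ and two paths. One is a direct link of zero cost. The other consists of an entry link of constant cost $X$, the separator, and a zero-cost exit link. The result is a $\kappa$-network, and no original pair gains a path.

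With $s^0=0$, half of each new pair uses its separator on day 0, which adds $H_\ell$ to that separator's cost. Choose all $H_\ell\ge1/\eta^1$, so that condition 3 holds on day 1. Increase $H_\ell$ on one separator of each through route so that the through valuations on day 1 equal $\bar s(0)$, modulo constants. Short routes contain no separators, so condition 2 holds by the choice of $\eta_0$. The original pairs' valuations thus lie in $\mathcal Q$ on day 1, and $\tau^1\le\epsilon$.

From day 1 onward, each new pair uses its separator with probability at most $\exp(-r_0\eta^1X)$. For large $X$, these flows change each original route cost by at most $\epsilon/2$. Lemma 5.8 now applies in every round. The new pairs contribute nonnegatively to the gap, and the total cost is bounded. ∎

### A.7 Proof of Proposition 5.2

We first note that
$$\langle u(x)-u(x'),x-x'\rangle=0\quad\Longrightarrow\quad u(x)=u(x').\tag{12}$$
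Let $v=x-x'$, and let $J_s$ and $J_a$ be the symmetric and antisymmetric parts of $\nabla u$ along the segment. The hypothesis gives $J_sv=0$. Then $0\le v^{\mathsf T}(\nabla u)^2v=\|J_sv\|^2-\|J_av\|^2$ gives $J_av=0$, which proves (12).

**Case (a).** Let $\Phi$ be a convex potential of $u$, and write $\alpha=r\eta_w^t$. The update on day $t$ is a sum of transfers from $l$ to $k$, over routes of the same pair with $c_k<c_l$. Their sizes are
$$m_{kl}=\frac{d_wp_kp_l\,(e^{-\alpha c_k}-e^{-\alpha c_l})}{\sum_jp_je^{-\alpha c_j}}=O\big(\alpha(c_l-c_k)\big).$$
Put $\mathcal D^t=\sum m_{kl}(c_l-c_k)$. The squared change in link flow is $o(1)\mathcal D^t$, so $\Phi$ eventually falls by at least $\mathcal D^t/2$ each day. Hence $\sum_t\mathcal D^t<\infty$.

Let $\bar x$ be a limit point of the flows, with route costs $\bar c$, and put
$$\Psi(x)=\Phi(x)-\Phi(\bar x)-\langle u(\bar x),x-\bar x\rangle\ge0.$$
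By (12), $\Psi$ vanishes only where $u(x)=u(\bar x)$. By compactness, there is a threshold below which $\Psi(x)$ guarantees $|\bar c_l-\bar c_k|\le2|c_l-c_k|$ for all $k,l$. On late days below this threshold, $\Psi$ rises by at most $2\mathcal D^t$.

Since $\liminf\Psi(x^t)=0$ and these increments are summable, $\Psi(x^t)\to0$. The costs therefore converge to $\bar c$. Every route that is not cheapest under $\bar c$ then has a diverging margin, so $\Gamma(p^t)\to0$.

**Case (b).** Let $\eta^t$ be one pair's schedule, and let $\eta^t_w/\eta^t\to\lambda_w$. For $p^*\in\mathbb P^*$, put
$$V(p^*,p)=\sum_w\frac{d_w}{\lambda_w}\mathrm{KL}(p_w^*\,\|\,p_w),\qquad \mathcal E(p^*,p)=\langle u(x),x-x^*\rangle.$$
Expanding the logit normalizer gives, uniformly in $p^*$,
$$V(p^*,p^t)-V(p^*,p^{t-1})=-r\eta^t\big(\mathcal E(p^*,p^{t-1})+o(1)\big).$$
Monotonicity and (12) show that $\mathcal E\ge0$, with equality only if $p\in\mathbb P^*$.

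The function $V(p)=\inf_{p^*}V(p^*,p)$ tends to zero as $p$ approaches $\mathbb P^*$. So for each $v>0$, compactness bounds $\mathcal E$ away from zero on $\{V\ge v\}$. On late days, $V$ falls by at least a fixed multiple of $\eta^t$ while $V\ge v$, and it rises by at most $o(1)$ otherwise. Hence $V(p^t)\to0$, and Pinsker's inequality completes the proof. ∎
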